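\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assump}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\diff}{\,{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\hcap}{\operatorname{hcap}}
\newcommand{\Var}{\operatorname{Var}}

\title[Clairvoyant refraction strategies and conformal welding]{Clairvoyant Refraction Strategies for L\'evy Processes with Quadratic Cost and Conformal Welding}
\author{Claude}
\date{Autonomous unpublished manuscript}

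\begin{document}

\begin{abstract}
We study the bounded-rate control of a L\'evy process, with quadratic running cost and no controlling cost, when the controller sees in advance both the path and an independent exponential horizon. The optimal strategy is a refraction at a random, moving threshold. For every L\'evy process with finite variance, we determine the law of this threshold, and with it the value function, by conformally welding two explicit domains. When the initial state is also optimized and the process is spectrally negative, the minimal cost is an explicit term plus a multiple of a half-plane capacity. If, in addition, there is a Gaussian component and the jumps have an exponential moment, a large rate bound $\delta$ causes a loss of exact order $\delta^{-3}$, against $\delta^{-2}$ for an adapted controller.

\medskip
\noindent\textbf{Key words:} anticipative control; refracted L\'evy processes; Lipschitz isotonic regression; conformal welding; half-plane capacity
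\end{abstract}

\maketitle

\section{Introduction}

A controller wants to keep a L\'evy process $X$ close to zero and can push it down at a rate of at most $\delta$. Since a large deviation cannot be corrected at once, it pays to act before the deviation occurs. We ask what the controller should do, and what cost remains, when the future is known. With a quadratic cost and a free initial state, this is the least-squares approximation of a L\'evy path by a nondecreasing $\delta$-Lipschitz function.

The adapted problem is well understood. Hern\'andez-Hern\'andez, P\'erez and Yamazaki \cite{HPY} showed, for spectrally negative processes and convex costs, that it is optimal to push at full rate above a constant level and to do nothing below it. The controlled process is then a refracted L\'evy process \cite{KL}. Noba, P\'erez and Yamazaki \cite{NPY} extended this to two-sided jumps under mild conditions.

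Less is known about the anticipative problem, even for Brownian motion. Kabluchko and Lifshits \cite{KaL} solved the version in which the rate is penalized quadratically. There the optimal strategy is a linear filter, which is no longer so under a rate bound. Lifshits and Setterqvist \cite{LS} bounded the long-run energy when the deviation is constrained instead of the rate. With no rate bound, the best nondecreasing fit is the slope of the convex minorant of $\int X$. For processes without positive jumps, this object was described by Carraro and Duchon \cite{CD} and Bertoin \cite{B} in their work on the Burgers equation. For finite $\delta$ there are efficient algorithms \cite{APS}, but we know of no exact result on the law of the solution or on its cost.

In this paper we solve the problem for every finite $\delta$ and every L\'evy process with finite variance. The running cost is quadratic, there is no controlling cost, and the horizon is an exponential time of rate $q$ that the controller also knows. Let $\Psi_X$ and $\Psi_Y$ be the characteristic exponents of $X$ and of $Y_t=X_t-\delta t$. We proceed as follows.
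\begin{enumerate}
\item We show that the optimal strategy refracts at a random level $B_t$, and we write the value function in terms of the law of $B=B_0$ (Proposition \ref{prop_value}).
\item We derive a linear equation for the law of the marginal cost. It forces $\E[e^{-i\theta B}]/\theta$ to extend analytically above the curve $\gamma_X(\theta)=\int_0^\theta(q+\Psi_X)$ and below the curve $\gamma_Y(\theta)=\int_0^\theta(q+\Psi_Y)$.
\item We glue these two domains by identifying $\gamma_X(\theta)$ with $\gamma_Y(\theta)$, and we show that the result is conformally the plane. If $\eta(\theta)$ is the normalized seam, then
\[
\E[e^{-i\theta B}]=\theta/\eta(\theta)\qquad\text{(Theorem \ref{thm_main}).}
\]
\end{enumerate}
Welding thus takes the place of the Wiener--Hopf factors that determine the adapted threshold. Conformal gluing has a precedent in the theory of random walks in a quadrant \cite{FIM}, where it arises from a different functional equation.

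For spectrally negative processes, and for completely monotone jumps with exponential moments, the welding reduces to one Riemann map. The minimal cost is then given by a half-plane capacity (Theorems \ref{thm_sn} and \ref{thm_cm}). This lets us compare the two controllers as $\delta\uparrow\infty$, with $X$ fixed and a free initial state. For every process of unbounded variation in the class of \cite{HPY}, foresight reduces the loss due to the rate bound by at least one power of $\delta$ (Theorem \ref{thm_rate}). We also identify the long-run mean-square distance from Brownian motion to the $1$-Lipschitz functions.

The paper is organized as follows. Section \ref{sec_model} states the problem, and Section \ref{sec_path} solves it path by path. Section \ref{sec_weld} proves the welding formula. Section \ref{sec_hcap} derives the capacity formulas, and Section \ref{sec_rate} treats large $\delta$. Section \ref{sec_bm} gives the Brownian example. Two proofs from complex analysis are deferred to the appendices.

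\section{Mathematical Model}\label{sec_model}

Let $X$ be a real L\'evy process with $X_0=0$, Gaussian coefficient $\sigma$, L\'evy measure $\nu$, and $\E[e^{i\theta X_t}]=e^{-t\Psi_X(\theta)}$. The following is assumed throughout.

\begin{assump}
We have $\E[X_1^2]<\infty$. We write $m_1:=\E[X_1]$ and $m_2:=\Var X_1$.
\end{assump}

Fix $q>0$ and $\delta\in(0,\infty)$, and let $T$ be an independent exponential time with rate $q$. Put $Y_t:=X_t-\delta t$, so that $\Psi_Y(\theta)=\Psi_X(\theta)+i\delta\theta$. Let $\mathcal L$ be the set of functions $L_t=\int_0^t\ell_s\diff s$ with $0\le\ell\le\delta$. The problem of \cite{HPY} with running cost $y^2$ and no controlling cost is
\[
v(x):=\inf_L\E\Big[\int_0^\infty e^{-qt}(x+X_t-L_t)^2\diff t\Big]=\inf_L\E\Big[\int_0^T(x+X_t-L_t)^2\diff t\Big],
\]
where $L$ ranges over the processes adapted to $X$ with paths in $\mathcal L$. A \emph{clairvoyant} controller knows $T$ and $(X_t)_{t\le T}$ from the start, and so has the value function
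\[
w(x):=\E[J(x)],\qquad J(x):=\min_{L\in\mathcal L}\int_0^T(x+X_t-L_t)^2\diff t .
\]
If each controller may also choose the initial state, the minimal costs are
\[
v_*:=\min_x v(x)\qquad\text{and}\qquad w_*:=\E\big[\min_x J(x)\big].
\]

\begin{remark}\label{rem_sym}
Since $-(x+X_t-L_t)=-x-Y_t-(\delta t-L_t)$, the problem is unchanged when $(x,X,Y)$ is replaced by $(-x,-Y,-X)$.
\end{remark}

\section{Refraction at a Random Level}\label{sec_path}

\subsection{The optimal strategy}
Fix $T$ and the path of $X$. The number $J(x)$ is the squared distance in $L^2[0,T]$ from $x+X$ to the compact convex set $\mathcal L$. Hence there is a unique minimizer $L^x$, and $J$ is convex and continuously differentiable. With $U^x:=x+X-L^x$,
\[
P(x):=\tfrac12J'(x)=\int_0^TU^x_t\diff t .
\]
Minimizing over $x$ amounts to projecting $X$ on the closed convex set $\R+\mathcal L$. The projection $\hat L$ is unique and continuous, so $J$ has the unique minimizer
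\[
B:=-\hat L_0,
\]
and $P(x)$ has the sign of $x-B$. The set $\R+\mathcal L$ is stable under truncation at constant levels, so $|\hat L|\le\sup_{t\le T}|X_t|$. In particular $\E[B^2]<\infty$.

For $s<T$, define $J_s$, $P_s$ and $B_s$ in the same way from the path $(X_{s+t}-X_s)_{t\le T-s}$, and set $P_T:=0$. Given $T>s$, the pair $(P_s,B_s)$ is independent of $X_s$ and has the law of $(P,B)$.

\begin{lemma}\label{lem_refr}
Let $\pi_s:=\int_s^TU^x_t\diff t$. Then $\pi_s=P_s(U^x_s)$. For almost every $s$, the optimal rate is $\ell_s=\delta$ if $U^x_s>B_s$ (that is, $\pi_s>0$), and $\ell_s=0$ if $U^x_s<B_s$ (that is, $\pi_s<0$).
\end{lemma}

\begin{proof}
The part of $L^x$ after time $s$ is optimal for the shifted problem started at $U^x_s$, which gives the first claim. For any $\tilde L\in\mathcal L$ with rate $\tilde\ell$, the projection inequality and Fubini's theorem give
\[
0\ge\int_0^TU^x_t(\tilde L_t-L^x_t)\diff t=\int_0^T\pi_s(\tilde\ell_s-\ell_s)\diff s .
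\]
Take $\tilde\ell=\delta\mathbf 1_{\{\pi>0\}}$.
\end{proof}

\subsection{The value function in terms of the threshold}
The next identities express the marginal cost through the paths of $Y$ and $X$, in place of the optimally controlled path.

\begin{lemma}\label{lem_shoot}
For all $x\in\R$ and $p\ge0$,
\begin{align}
(P(x)-p)^+&=\int_0^T(x+Y_s)\mathbf 1_{\{P_s(x+Y_s)>p\}}\diff s,\label{shoot_Y}\\
(-P(x)-p)^+&=-\int_0^T(x+X_s)\mathbf 1_{\{P_s(x+X_s)<-p\}}\diff s.\notag
\end{align}
\end{lemma}

\begin{proof}
By Remark \ref{rem_sym} it suffices to prove \eqref{shoot_Y}. Put $Z_s:=P_s(x+Y_s)$. Let $s<t\le T$, and let $r$ be such that $r_u:=r-\int_s^u(x+Y_a)\diff a$ is positive on $[s,t]$. We claim that
\begin{equation}\label{local}
(Z_s-r)^+=(Z_t-r_t)^+ .
\end{equation}
After a shift we may take $s=0$. We have $U^x\ge x+Y$ and
\[
\pi_u-r_u=P(x)-r-\int_0^u(U^x_a-x-Y_a)\diff a .
\]
If $P(x)\le r$, then $Z_t\le P_t(U^x_t)=\pi_t\le r_t$, and both sides of \eqref{local} vanish. Suppose $P(x)>r$. By Lemma \ref{lem_refr}, $U^x=x+Y$ up to the first zero of $\pi$, so that $\pi_u-r_u=P(x)-r>0$ until then. Thus $\pi$ has no zero in $[0,t]$, and $Z_t-r_t=\pi_t-r_t=P(x)-r$. This proves \eqref{local}.

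Let $K>\sup_{u\le T}|x+Y_u|$. Taking $r=K(t-s)$ in \eqref{local} gives $|Z_s^+-Z_t^+|\le2K(t-s)$. If $Z_s>0$, taking $r=Z_s/2$ gives $Z_t=Z_s-\int_s^t(x+Y_u)\diff u$ for $t$ slightly larger than $s$. Hence $(Z_s-p)^+$ is Lipschitz in $s$, vanishes at $T$, and has derivative $-(x+Y_s)\mathbf 1_{\{Z_s>p\}}$ almost everywhere.
\end{proof}

\begin{lemma}\label{lem_min}
We have $\min_xJ(x)=\int_0^TB_s^2\diff s$.
\end{lemma}

\begin{proof}
Let $j(s):=\min J_s$, and let $\hat L^s$ be the best fit to $X$ on $[s,T]$, so that $B_s=X_s-\hat L^s_s$. Let $s<t<T$. Restricting $\hat L^s$ to $[t,T]$, and extending $\hat L^t$ to the left by a constant, we get
\[
\int_s^t(X_u-\hat L^s_u)^2\diff u\le j(s)-j(t)\le\int_s^t(X_u-\hat L^t_t)^2\diff u .
\]
All the fits are bounded by $\sup_{u\le T}|X_u|$, so $j$ is Lipschitz and $j(T-)=0$. Let $u$ be a point where $j$ is differentiable and $X$ is continuous. The first inequality, with $s=u$, gives $-j'(u)\ge B_u^2$. The second, with $t=u$, gives $-j'(u)\le B_u^2$.
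\end{proof}

\begin{proposition}\label{prop_value}
Let $B'$ be a copy of $B$ independent of $(X,T)$. Then $q\,w_*=\E[B^2]$ and
\begin{equation}\label{value}
q\,w(x)=\E\Big[\big((x+Y_T)\vee B'\big)^2+\big((x+X_T)\wedge B'\big)^2-B'^2\Big],\qquad x\in\R .
\end{equation}
\end{proposition}

\begin{proof}
We have $J(x)=\min J+2\int_{-\infty}^xP^++2\int_x^\infty(-P)^+$. Insert Lemma \ref{lem_shoot} with $p=0$, recall that $P_s(y)$ has the sign of $y-B_s$, and use Lemma \ref{lem_min}. This gives
\[
J(x)=\int_0^T\Big[\big((x+Y_s)\vee B_s\big)^2+\big((x+X_s)\wedge B_s\big)^2-B_s^2\Big]\diff s .
\]
Now take expectations here and in Lemma \ref{lem_min}.
\end{proof}

\section{The Law of the Threshold}\label{sec_weld}

\subsection{Conformal welding}
For $Z\in\{X,Y\}$ let
\[
\gamma_Z(\theta):=\int_0^\theta\big(q+\Psi_Z(u)\big)\diff u,\qquad\theta\in\R .
\]
The elementary bounds on characteristic exponents give
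\begin{equation}\label{gamma_bounds}
\re\gamma_Z'(\theta)\ge q,\qquad|\gamma_Z'(\theta)|\le C(1+\theta^2).
\end{equation}
Thus each curve is a graph over the real axis. Let $\Omega_X$ be the open region \emph{above} $\gamma_X$, and $\Omega_Y$ the open region \emph{below} $\gamma_Y$. The maps
\[
\Gamma_X(\theta+iy):=\gamma_X(\theta)+iqy\quad(y\ge0),\qquad\Gamma_Y(\theta+iy):=\gamma_Y(\theta)+iqy\quad(y\le0)
\]
are diffeomorphisms of the closed half-planes onto $\overline{\Omega}_X$ and $\overline{\Omega}_Y$.

\begin{definition}
A \emph{welding} is a homeomorphism $\eta$ of $\C$ such that $F_Z:=\eta\circ\Gamma_Z^{-1}$ is holomorphic on $\Omega_Z$ for $Z\in\{X,Y\}$, and $\eta(\theta)/\theta\to1$ as $\theta\to0$ in $\R$.
\end{definition}

In other words, $F_X$ and $F_Y$ map $\Omega_X$ and $\Omega_Y$ conformally onto the two sides of one curve, with $F_X(\gamma_X(\theta))=F_Y(\gamma_Y(\theta))=\eta(\theta)$. Off the real axis, being a holomorphic function of $\Gamma_Z$ is the same as solving the Beltrami equation
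\begin{equation}\label{beltrami}
\partial_{\bar z}u=\mu\,\partial_zu,\qquad\mu(\theta+iy):=\frac{\Psi_Z(\theta)}{2q+\Psi_Z(\theta)},
\end{equation}
where $Z=X$ for $y>0$ and $Z=Y$ for $y<0$. On bounded sets, $|\mu|$ is bounded away from $1$. We use two classical facts; see \cite[Chapter 5]{AIM} and \cite[Chapter I]{LV}.
\begin{enumerate}
\item[(F1)] On any disc, \eqref{beltrami} has a quasiconformal homeomorphic solution. Every continuous $W^{1,2}_{\rm loc}$ solution on an open subset of the disc is a holomorphic function of it.
\item[(F2)] A homeomorphism that is $K$-quasiconformal off a line is $K$-quasiconformal.
\end{enumerate}

\begin{lemma}\label{lem_unique}
There is at most one welding.
\end{lemma}

\begin{proof}
By (F2), a welding is a locally quasiconformal solution of \eqref{beltrami}. By (F1), two weldings differ by a conformal automorphism of $\C$. This map is affine, and the normalization makes it the identity.
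\end{proof}

Existence is not automatic, because $|\mu|$ need not stay away from $1$ at infinity. We shall construct $\eta$ from $B$.

\subsection{Analytic continuation}
In this subsection $\gamma:=\gamma_Y$. For real $\theta\neq0$ put
\[
f(\theta):=\frac{\E[e^{-i\theta B}]}{\theta},\qquad g(\theta):=f(\theta)-\frac q{\gamma(\theta)} .
\]
We compare $P$ with its analogue for the strategy $\ell\equiv\delta$, namely
\[
P^0(x):=\int_0^T(x+Y_s)\diff s=T(x-B^0),\qquad B^0:=-\frac1T\int_0^TY_s\diff s .
\]
Since $x+Y\le U^x\le x+X$, we have $P^0\le P\le P^0+\delta T^2$. For $p\ge0$ define
\[
\Delta(x,p):=\p\{P^0(x)\le p<P(x)\},\quad d(\theta,p):=\int_\R e^{-i\theta x}\Delta(x,p)\diff x,\quad a(p):=d(0,p).
\]

\begin{lemma}\label{lem_linear}
The function $a$ is bounded and integrable, and $|d(\theta,p)|\le a(p)$. For each $p\ge0$, the function $d(\cdot,p)$ has a bounded continuous derivative, and
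\begin{equation}\label{linear}
i\,\partial_\theta d(\theta,p)=\gamma'(\theta)\int_p^\infty d(\theta,r)\diff r .
\end{equation}
Moreover $g=i\,d(\cdot,0)$. In particular $g$ is $C^1$ on $\R$, $g'$ is bounded, and $g(\pm\infty)=0$.
\end{lemma}

\begin{proof}
The event defining $\Delta$ confines $x$ to the interval of length $\delta T$ with right endpoint $B^0+p/T$. Hence $a(p)\le\delta/q$ and
\[
\int_\R|x|\Delta(x,p)\diff x\le\delta\,\E\big[T|B^0|+p+\delta T^2\big]<\infty ,
\]
which gives the regularity of $d(\cdot,p)$. By the chain rule, \eqref{shoot_Y} also holds for $P^0$ and its shifts. Take expectations in both versions of \eqref{shoot_Y} and subtract:
\[
\int_p^\infty\Delta(x,r)\diff r=q^{-1}\E\big[(x+Y_T)\Delta(x+Y_T,p)\big].
\]
Integrating in $x$ at $p=0$ shows that $a$ is integrable. The Fourier transform in $x$ then gives \eqref{linear}, because $\E[e^{i\theta Y_T}]=q/\gamma'(\theta)$.

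Finally, $B\le B^0$ and $\Delta(x,0)=\p\{B<x\le B^0\}$, so $i\theta\,d(\theta,0)=\E[e^{-i\theta B}]-\E[e^{-i\theta B^0}]$. Since $-B^0=\int_0^T(1-s/T)\diff Y_s$,
\[
\E[e^{-i\theta B^0}]=\E\Big[\exp\Big(-T\int_0^1\Psi_Y(\theta u)\diff u\Big)\Big]=\frac{q\theta}{\gamma(\theta)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_orth}
Let $\zeta_0$ lie strictly above $\gamma$. Then, for every integer $n\ge7$,
\[
\int_\R\frac{g(\theta)\gamma'(\theta)}{(\gamma(\theta)-\zeta_0)^n}\diff\theta=0 .
\]
\end{lemma}

\begin{proof}
The ray $\{\zeta_0+iy:y\ge0\}$ does not meet the curve. By \eqref{gamma_bounds}, the distance $\rho:=|\gamma(\theta)-\zeta_0-iy|$ is therefore at least a positive multiple of $1+|\theta|$. Also $1+y\le\rho+C(1+|\theta|)^3\le C'\rho^3$. Hence the function
\[
c(y,p):=\int_\R\frac{d(\theta,p)\gamma'(\theta)}{(\gamma(\theta)-\zeta_0-iy)^n}\diff\theta,\qquad y,p\ge0,
\]
satisfies $|c(y,p)|\le Ca(p)/(1+y)$. Multiply \eqref{linear} by $(\gamma-\zeta_0-iy)^{-n}$ and integrate by parts in $\theta$. We obtain
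\[
\partial_yc(y,p)=\int_p^\infty c(y,r)\diff r=:e(y,p).
\]
Since $\partial_pe=-c$ and $e(y,\infty)=0$,
\[
|e(y,0)|^2=2\re\int_0^\infty\overline{e(y,p)}\,c(y,p)\diff p=\int_0^\infty\partial_y|c(y,p)|^2\diff p .
\]
As $|e\,c|\le Ca(p)(1+y)^{-2}$, we may integrate in $y$ and exchange the integrals:
\[
\int_0^\infty|e(y,0)|^2\diff y=-\int_0^\infty|c(0,p)|^2\diff p .
\]
Both sides must vanish. Thus $c(\cdot,0)$ is constant, and it tends to $0$ at infinity. So $c(0,0)=0$, which is the claim.
\end{proof}

The passage from Lemma \ref{lem_orth} to an analytic extension needs some care at infinity. We give it in Appendix \ref{app_ext}.

\begin{lemma}\label{lem_ext}
There is a continuous function $H_Y$ on $\overline\Omega_Y$, holomorphic in $\Omega_Y$, such that $H_Y\circ\gamma_Y=g$ and $H_Y(\zeta)\to0$ as $\zeta\to\infty$. Its derivative is square integrable on bounded subsets of $\Omega_Y$.
\end{lemma}

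\subsection{Identification of the law}
We now reach the main result.

\begin{theorem}\label{thm_main}
Let $X$ be any L\'evy process with finite variance, and let $q,\delta\in(0,\infty)$. Then the welding $\eta$ exists and is unique, and
\[
\E[e^{-i\theta B}]=\frac{\theta}{\eta(\theta)},\qquad\theta\in\R\setminus\{0\}.
\]
The clairvoyant value function is given by \eqref{value} with this law. In particular,
\[
\re\frac\theta{\eta(\theta)}=1-\frac{q\,w_*}2\,\theta^2+o(\theta^2)\qquad\text{as }\theta\to0 .
\]
\end{theorem}

\begin{proof}
The substitution in Remark \ref{rem_sym} turns $B$ into $-B$, and hence $f$ into $\bar f$. It also turns $\gamma_Y$ into $\overline{\gamma_X}$. Applying Lemma \ref{lem_ext} to that problem and conjugating, we get a function $H_X$ on $\overline\Omega_X$ with the same properties as $H_Y$ and with $H_X\circ\gamma_X=f-q/\gamma_X$. Extend $f$ to $\C\setminus\{0\}$ by
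\[
f:=q/\Gamma_Z+H_Z\circ\Gamma_Z,
\]
with $Z=X$ in the upper half-plane and $Z=Y$ in the lower one. This function is continuous across the real axis, and its gradient is locally square integrable. It is therefore a $W^{1,2}_{\rm loc}$ solution of \eqref{beltrami} on $\C\setminus\{0\}$, and it tends to $0$ at infinity.

Put $\eta:=1/f$, with values in the Riemann sphere, and set $\eta(0):=0$, $\eta(\infty):=\infty$. Near the origin,
\[
\eta=\frac{\Gamma_Z}{q+\Gamma_Z\cdot H_Z\circ\Gamma_Z}.
\]
So $\eta$ is a continuous $W^{1,2}$ solution there, and $\eta(z)=z+o(|z|)$. By (F1), on every disc $\eta$ is a nonconstant meromorphic function of an orientation-preserving homeomorphism. Hence on $\C$ it is open and discrete, with positive local degree at every point.

As a self-map of the sphere, $\eta$ is continuous. Its only zero is the origin, where the local degree is $1$. So $\eta$ has degree $1$ and takes each finite value exactly once. It has no pole in $\C$, for otherwise large finite values would be taken both near that pole and near $\infty$. Thus $\eta$ is a homeomorphism of $\C$, and hence a welding. Lemma \ref{lem_unique} and Proposition \ref{prop_value} give the remaining claims.
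\end{proof}

We close this section with three remarks.
\begin{enumerate}
\item Since $\Gamma_Z(-\bar z)=-\overline{\Gamma_Z(z)}$, uniqueness gives $\eta(-\bar z)=-\overline{\eta(z)}$. Hence $\eta$ maps the right half-plane onto itself.
\item If $X_t-\delta t/2$ is symmetric, then $\gamma_Y=\overline{\gamma_X}$, and uniqueness gives $\eta(\bar z)=\overline{\eta(z)}$. In this case $F_X$ is a Riemann map of $\Omega_X$ onto the upper half-plane.
\item The form of \eqref{linear} depends on our three modelling choices: a quadratic running cost, no controlling cost, and a known horizon. We do not treat other cases. A controller who knows $X$ but not $T$ has a value between $w(x)$ and $v(x)$.
\end{enumerate}

\section{The Minimal Cost as a Half-Plane Capacity}\label{sec_hcap}

\subsection{Preliminaries}
Let $\HH$ be the open upper half-plane. A \emph{hull} is a bounded set $A\subset\HH$ such that $\HH\setminus A$ is a simply connected domain. There is a unique conformal map $g_A$ of $\HH\setminus A$ onto $\HH$ with $g_A(\zeta)-\zeta\to0$ at infinity. The \emph{half-plane capacity} is defined by $g_A(\zeta)=\zeta+\hcap(A)/\zeta+O(|\zeta|^{-2})$. It increases with $A$, it satisfies $\hcap(rA)=r^2\hcap(A)$, and
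\begin{equation}\label{hcap_bounds}
\tfrac12\sup_{\zeta\in A}(\im\zeta)^2\le\hcap(A)\le\sup_{\zeta\in A}|\zeta|^2 ;
\end{equation}
see \cite[Section 3.4]{L} and \cite{LLN}.

\begin{lemma}\label{lem_read}
Let $A$ be a hull, and let $G$ map $\HH\setminus A$ conformally onto $\HH$. Suppose that $G(\zeta_\theta)=-1/(i\eta(\theta))$ for small $\theta>0$, where, with $z=i\theta$,
\[
-z\zeta_\theta=1+c_1z+c_2z^2+o(\theta^2).
\]
Then $q\,w_*=2c_2+2\hcap(A)$.
\end{lemma}

\begin{proof}
The map $G\circ g_A^{-1}$ is an automorphism of $\HH$. It is a translation by some real $c$, because $\zeta_\theta\to\infty$ and $G(\zeta_\theta)/\zeta_\theta\to1$. By Theorem \ref{thm_main},
\[
\E[e^{-zB}]=-zG(\zeta_\theta)=1+(c_1-c)z+\big(c_2+\hcap(A)\big)z^2+o(\theta^2).\qedhere
\]
\end{proof}

From now on we assume that the upward jumps of $X$ are either absent, or have a completely monotone density and an exponential moment. The Laplace exponent $\psi_X$, given by $\psi_X(i\theta)=-\Psi_X(\theta)$, then extends to the quadrant $Q:=\{z:\re z\ge0,\ \im z>0\}$ as $\psi_X(z)=z(m_1+\chi(z))$, where
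\begin{equation}\label{chi}
\chi(z):=\int_0^\infty(1-e^{-zu})\,\nu(-\infty,-u)\diff u+\int\frac z{1-sz}\,\varrho({\rm d}s).
\end{equation}
Here $\varrho$ is a finite measure with compact support in $[0,\infty)$. It has mass $\sigma^2/2$ at $0$, and the rest comes from writing the upward jump density as a mixture of the functions $e^{-u/s}$. Put $\psi_Y(z):=\psi_X(z)-\delta z$ and
\[
\Lambda_Z(z):=\int_0^z\big(q-\psi_Z(u)\big)\diff u,\qquad\text{so that}\quad\Lambda_Z(i\theta)=i\gamma_Z(\theta),\quad\Lambda_Y(z)=\Lambda_X(z)+\tfrac12\delta z^2 .
\]
The curve $i\gamma_Z$ cuts $\HH$ into a left part $O_Z^-$ and a right part $O_Z^+$. We include the curve in $O_Z^+$, so that $O_Z^-$ is open. By remark (1) after Theorem \ref{thm_main}, the maps $\tilde F_Z(\zeta):=iF_Z(-i\zeta)$ satisfy
\begin{equation}\label{partition}
\HH=\tilde F_X(O_X^-)\sqcup\tilde F_Y(O_Y^+),\qquad\tilde F_Z(\Lambda_Z(i\theta))=i\eta(\theta).
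\end{equation}

As in \cite{HPY}, \emph{spectrally negative} means that $X$ has no upward jumps and is not the negative of a subordinator. In that case let $\Phi$ be the positive root of $\psi_X=q$, and put $\lambda:=\Lambda_X(\Phi)>0$. The next lemma is proved in Appendix \ref{app_quad}.

\begin{lemma}\label{lem_quad}
\emph{(i)} For $Z\in\{X,Y\}$, the map $\Lambda_Z$ is injective on $Q$, and it maps $\{z\in Q:\im\Lambda_Z(z)>0\}$ homeomorphically onto $O_Z^+$.

\emph{(ii)} If $X$ is spectrally negative, then $\C\setminus(-\infty,\lambda]=O_X^-\sqcup\Lambda_X(Q)$, and
\begin{equation}\label{proper}
|\Lambda_X(z)|\ge\max\{q\im z,\,-\Lambda_X(\re z)\},\qquad z\in\overline Q .
\end{equation}
\end{lemma}

\subsection{Spectrally negative processes}
With the principal square root, the function
\[
S(\zeta):=\frac{2\lambda}q\Big(1+i\sqrt{\zeta/\lambda-1}\Big)
\]
maps $\C\setminus(-\infty,\lambda]$ conformally onto $\HH$. Define
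\[
N_\delta:=\{z\in Q:\im\Lambda_Y(z)\le0\},\qquad A_\delta:=\{-1/S(\Lambda_X(z)):z\in N_\delta\}.
\]

\begin{theorem}\label{thm_sn}
If $X$ is spectrally negative with finite variance, then $A_\delta$ is a (possibly empty) hull, and
\[
q\,w_*=\frac{m_2}{3q}+\frac{m_1^2}{2q^2}-\frac{q^2}{8\lambda^2}+2\hcap(A_\delta).
\]
\end{theorem}

\begin{proof}
By \eqref{proper}, $\Lambda_X$ is proper on $\overline Q$, and it maps $[0,\infty)$ onto $(-\infty,\lambda]$. Hence the set
\[
\mathcal D:=\C\setminus\big((-\infty,\lambda]\cup\Lambda_X(N_\delta)\big)=O_X^-\sqcup\Lambda_X(Q\setminus N_\delta)
\]
is open. Define $R:=\tilde F_X$ on the first part and $R:=\tilde F_Y\circ\Lambda_Y\circ\Lambda_X^{-1}$ on the second. By Lemma \ref{lem_quad} and \eqref{partition}, $R$ is a continuous bijection of $\mathcal D$ onto $\HH$. It is holomorphic off the $C^1$ curve $i\gamma_X$, and hence everywhere by Morera's theorem.

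On $N_\delta$ we have $\im\Lambda_X(z)\le-\delta\re z\im z<0$, so $\re S(\Lambda_X(z))>2\lambda/q$. Thus $A_\delta$ is bounded, and $G(\zeta):=-1/R(S^{-1}(-1/\zeta))$ maps $\HH\setminus A_\delta$ conformally onto $\HH$. We apply Lemma \ref{lem_read} with $\zeta_\theta=-1/S(\Lambda_X(i\theta))$. As $\zeta\to0$ in $\HH$ and $z=i\theta\to0$,
\[
\frac1{S(\zeta)}=\frac q\zeta-\frac q{4\lambda}-\frac{q\zeta}{16\lambda^2}+O(|\zeta|^2),\qquad\Lambda_X(z)=qz-\frac{m_1}2z^2-\frac{m_2}6z^3+o(\theta^3).
\]
These give $c_2=\frac{m_2}{6q}+\frac{m_1^2}{4q^2}-\frac{q^2}{16\lambda^2}$.
\end{proof}

The first three terms do not involve $\delta$. They belong to the problem without a rate bound, which is the setting of \cite{B,CD}. The whole effect of the bound lies in $A_\delta$.

\subsection{Completely monotone jumps}

\begin{theorem}\label{thm_cm}
Suppose that on each half-line $\nu$ has a density that is a completely monotone function of the jump size (possibly zero), and that $\E[e^{\varepsilon|X_1|}]<\infty$ for some $\varepsilon>0$. Let
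\[
D:=\{z\in\HH:\im\Lambda_X(z)+\delta(\re z)^+\im z>0\}.
\]
Then $i\theta\mapsto i\theta/\E[e^{-i\theta B}]$, $\theta>0$, extends to a conformal map of $D$ onto $\HH$. Moreover $K:=\HH\setminus\{-1/z:z\in D\}$ is a hull, and $q\,w_*=2\hcap(K)$.
\end{theorem}

\begin{proof}
Here $\Lambda_X$ is holomorphic on $\HH$ and near $0$. We have $D\cap Q=\{z\in Q:\im\Lambda_Y(z)>0\}$, which $\Lambda_Y$ maps onto $O_Y^+$. By Remark \ref{rem_sym}, Lemma \ref{lem_quad}(i) also shows that $\Lambda_X$ maps $D\setminus Q$ bijectively onto $O_X^-$. Put $R:=\tilde F_Y\circ\Lambda_Y$ on $D\cap Q$ and $R:=\tilde F_X\circ\Lambda_X$ on $D\setminus Q$. By \eqref{partition} and Morera's theorem, $R$ maps $D$ conformally onto $\HH$, and $R(i\theta)=i\eta(\theta)$.

Near $0$ we have $\im\Lambda_X(z)=(q+o(1))\im z$. So $D$ contains a half-disc centered at $0$, and $K$ is bounded. Apply Lemma \ref{lem_read} with $G(\zeta)=-1/R(-1/\zeta)$ and $\zeta_\theta=-1/(i\theta)$.
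\end{proof}

\section{Convergence as the Rate Bound Grows}\label{sec_rate}

We now fix $X$ and $q$, and let $\delta\uparrow\infty$. (In \cite[Section 5]{HPY} it is $Y$ that is held fixed.) The costs $v_*(\delta)$ and $w_*(\delta)$ decrease to limits $v_*(\infty)$ and $w_*(\infty)$. We assume the following, which puts $X$ in the class of \cite{HPY} for every $\delta$.

\begin{assump}\label{ass_rate}
The process $X$ is spectrally negative, has paths of unbounded variation, and satisfies $\E[e^{-\varepsilon X_1}]<\infty$ for some $\varepsilon>0$.
\end{assump}

Let $\varphi=\varphi_\delta$ be the positive root of $\psi_X(z)-\delta z=q$, so that $\varphi_\delta\to\infty$. Let $\underline X_T:=\inf_{t\le T}X_t$. By \cite[Sections 3.2 and 3.3]{HPY}, the process refracted at $b$ and started at $b$ has, at the point $b+y$, the resolvent density
\[
\frac{\varphi-\Phi}{\delta\Phi}\,e^{-\varphi y}\quad(y\ge0),\qquad\frac\varphi\Phi\int_0^\infty e^{-\varphi u}\Theta^{(q)}(u-y)\diff u\quad(y<0),
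\]
where $q\Theta^{(q)}/\Phi$ is the density of $-\underline X_T$ on $(0,\infty)$. Its position at time $T$ is thus distributed as $b+\underline X_T$ plus an independent exponential variable of rate $\varphi$. The optimal level $b^*$ of \cite[Example 3.1]{HPY} gives this sum mean zero. By \cite[Section 4]{HPY}, $v$ is convex with $v'(b^*)=0$. Therefore
\begin{equation}\label{adapted}
q\,v_*(\delta)=\Var\underline X_T+\varphi_\delta^{-2},\qquad v_*(\delta)-v_*(\infty)=\frac1{q\varphi_\delta^2}.
\end{equation}

\begin{theorem}\label{thm_rate}
Under Assumption \ref{ass_rate}, there is $C<\infty$ such that, for all large $\delta$,
\[
w_*(\delta)-w_*(\infty)\le\frac C\delta\,\big(v_*(\delta)-v_*(\infty)\big).
\]
If $\liminf_{u\to\infty}\psi_X(2u)/\psi_X(u)>2$, the reverse inequality holds with another positive constant. In particular, if $\sigma>0$, the clairvoyant loss has exact order $\delta^{-3}$ and the adapted loss has exact order $\delta^{-2}$.
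\end{theorem}

\begin{proof}
Put $M:=\delta\varphi^2$. By Theorem \ref{thm_sn} and \eqref{adapted}, we must compare $\hcap(A_\delta)$ with $1/M$. On $[0,\infty)$ the function $\chi$ of \eqref{chi} is concave, increasing and unbounded, with $\chi(0)=0$. Also $\chi(\varphi)=\delta-m_1+q/\varphi\sim\delta$. For $x+iy\in Q$,
\begin{equation}\label{imL}
\im\Lambda_Y(x+iy)=\int_0^y\big(q-\re\psi_Y(x+it)\big)\diff t .
\end{equation}

(i) \emph{Upper bound.} For $0\le x<\varphi$ we have $\re\psi_Y(x+it)\le\psi_Y(x)<q$. So $\re z\ge\varphi$ on $N_\delta$. By concavity, $\int_0^\varphi u\chi(u)\diff u\ge\varphi^2\chi(\varphi)/3$, and hence $-\Lambda_X(\varphi)\ge M/4$ for large $\delta$. As $-\Lambda_X$ increases on $[\Phi,\infty)$, \eqref{proper} gives $|\Lambda_X|\ge M/4$ on $N_\delta$. For large $\zeta$, $|S(\zeta)|$ is comparable to $|\zeta|^{1/2}$. Thus $A_\delta\subset\{|\zeta|\le CM^{-1/2}\}$, and \eqref{hcap_bounds} gives $\hcap(A_\delta)\le C^2/M$.

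(ii) \emph{Lower bound.} The growth condition gives $\liminf_{u\to\infty}\chi(2u)/\chi(u)>1$. So there is a fixed $n\ge1$ such that $x:=n\varphi$ satisfies $4\delta\le\chi(x)\le2n\delta$ for large $\delta$. From \eqref{chi}, $|\chi'(u+it)|\le\chi'(u)\le\chi(u)/u$ for $u>0$. Hence
\begin{equation}\label{chi_near}
|\chi(u+it)-\chi(u)|\le\chi(u)/4,\qquad0\le t\le u/4 .
\end{equation}
For $0\le t\le x/4$ and large $\delta$, it follows that
\[
\re\psi_Y(x+it)\ge(m_1-\delta)x+\tfrac12x\chi(x)\ge(m_1+\delta)x>q .
\]
By \eqref{imL}, the point $z:=x(1+i/4)$ lies in $N_\delta$, so $\im\Lambda_X(z)\le-\delta x^2/4$. Applying \eqref{chi_near} along the segment $[0,z]$ gives $|\Lambda_X(z)|\le CM$. Thus, for $\omega:=\Lambda_X(z)/\lambda-1$, both $|\omega|$ and $|\im\omega|$ are comparable to $M$. Since $\re\sqrt\omega\ge|\im\omega|/(2|\omega|^{1/2})$, the modulus and the imaginary part of $S(\Lambda_X(z))$ are both comparable to $M^{1/2}$. So $A_\delta$ contains a point of height at least $cM^{-1/2}$, and \eqref{hcap_bounds} gives $\hcap(A_\delta)\ge c^2/(2M)$.

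Finally, if $\sigma>0$, then $\psi_X(u)\sim\sigma^2u^2/2$ and $\varphi_\delta\sim2\delta/\sigma^2$.
\end{proof}

\section{An Example under Brownian Motion}\label{sec_bm}

Let $W$ be a standard Brownian motion, and let
\[
\kappa(t):=\E\Big[\min\Big\{\int_0^t(W_s-h_s)^2\diff s:\ h\text{ is $1$-Lipschitz}\Big\}\Big].
\]
Let $K_0$ be the union of the upper halves of the loops of two Maclaurin trisectrices:
\[
K_0:=\{re^{i\alpha}\in\HH:\ 6r|\cos\alpha|\le4\cos^2\alpha-1\}.
\]

\begin{proposition}
We have $\lim_{t\to\infty}\kappa(t)/t=2\hcap(K_0)$, and this number lies in $[0.142,\,1/6]$.
\end{proposition}

\begin{proof}
Take $X_t=W_t+t$ and $\delta=2$, so that $q\,w_*=q^2\int_0^\infty e^{-qt}\kappa(t)\diff t$. The function $\kappa$ is superadditive. Hence $\kappa(t)/t$ converges to its supremum, which equals $\lim_{q\downarrow0}q\,w_*$. The domain in Theorem \ref{thm_cm} is
\[
D_q=\Big\{x+iy\in\HH:\ |x|<1+\sqrt{1+2q+y^2/3}\Big\}.
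\]
The hull that corresponds to $D_0$ is $K_0$, and $D_0\subset D_q\subset\sqrt{1+2q}\,D_0$. The limit follows by monotonicity and scaling of $\hcap$.

For the bounds, let $D^\alpha:=\{x+iy\in\HH:x^2<4+y^2\tan^2\alpha\}$ and $k:=\pi/(2\alpha)$. The function $\sin(k\arcsin(\tfrac12z\sin\alpha))$ maps $D^\alpha$ conformally onto $\HH$. Its expansion at $0$ shows that twice the capacity of the corresponding hull is $(k^2-1)\sin^2\alpha/12$. For $s\ge1$ we have $3+s^2\le(1+s)^2\le2+2s^2$. So $D_0$ lies between the domains $D^\alpha$ with $\tan^2\alpha=1/3$ and $\tan^2\alpha=2/3$, which give $1/6$ and $0.1420\ldots$.
\end{proof}

By \eqref{adapted}, the corresponding long-run cost of the optimal adapted strategy is $\lim_{q\downarrow0}q\,v_*=1/2$. In this example foresight divides the cost by a factor between $3$ and $3.53$.

\appendix

\section{Proof of Lemma \ref{lem_ext}}\label{app_ext}

Write $\gamma=\gamma_Y$ and fix $\zeta_0$ strictly above $\gamma$. Put $k:=g\cdot(\gamma-\zeta_0)^{-6}$. By \eqref{gamma_bounds} and Lemma \ref{lem_linear}, $k=O(|\theta|^{-6})$ and $k'=O(|\theta|^{-5})$ at infinity. For $\zeta$ off the curve let
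\[
I(\zeta):=\int_\R\frac{k(\theta)\gamma'(\theta)}{\gamma(\theta)-\zeta}\diff\theta=-\int_\R k'(\theta)\log(\gamma(\theta)-\zeta)\diff\theta .
\]
The argument of the logarithm is taken in $(-3\pi/2,\pi/2)$ when $\zeta$ is above the curve, and in $(-\pi/2,3\pi/2)$ when it is below. These branches are continuous in $\theta$ because the curve is a graph. By Lemma \ref{lem_orth}, all Taylor coefficients of $I$ at $\zeta_0$ vanish, so $I=0$ above the curve.

(i) \emph{Boundary values.} Define $\theta_\zeta$ by $\re\gamma(\theta_\zeta)=\re\zeta$. Then
\[
q|\theta-\theta_\zeta|\le|\gamma(\theta)-\zeta|\le|\zeta|+C(1+|\theta|)^3 .
\]
Hence $|I(\zeta)|\le C\log(2+|\zeta|)$. Moreover, for $\zeta$ in a bounded set, the logarithms are bounded in $L^2(|k'|\diff\theta)$ and so are uniformly integrable. Thus $I$ extends continuously to the curve from each side.

At $\zeta=\gamma(\theta_0)$ the two branches agree for $\theta>\theta_0$, and the branch used below exceeds the other by $2\pi i$ for $\theta<\theta_0$. So the boundary value of $I$ from below is $-2\pi i\,k(\theta_0)$. Therefore
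\[
H_Y(\zeta):=-\frac{(\zeta-\zeta_0)^6}{2\pi i}\,I(\zeta)
\]
is holomorphic in $\Omega_Y$, continuous on $\overline\Omega_Y$, of polynomial growth, and satisfies $H_Y\circ\gamma=g$.

(ii) \emph{Decay.} The set $\overline\Omega_Y$ misses the upward ray from $\zeta_0$. So the principal root $u(\zeta):=(i(\zeta-\zeta_0))^{1/4}$ is defined on it, and $|\arg u|\le\pi/4$. Fix $\varepsilon>0$. Since $g(\pm\infty)=0$, there is $M>0$ such that $|H_Ye^{-M/u}|\le\varepsilon$ on the curve. For $\varepsilon'>0$, the function $H_Ye^{-M/u-\varepsilon'u}$ tends to $0$ at infinity, so the maximum principle bounds it by $\varepsilon$ on $\overline\Omega_Y$. Letting $\varepsilon'\downarrow0$ and then $\zeta\to\infty$ gives $\limsup_{\zeta\to\infty}|H_Y(\zeta)|\le\varepsilon$.

(iii) \emph{The derivative.} Let $\zeta=\gamma(\theta_0)-iy$ range over a bounded subset of $\Omega_Y$. By \eqref{gamma_bounds}, $|\gamma(\theta)-\zeta|\ge c(|\theta-\theta_0|+y)$. Hence
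\[
|I'(\zeta)|\le\int_\R\frac{|k'(\theta)|}{|\gamma(\theta)-\zeta|}\diff\theta\le C\log(2+1/y),
\]
which is square integrable on that set. \qed

\section{Proof of Lemma \ref{lem_quad}}\label{app_quad}

(i) We first note that $\im\chi\ge0$ on $Q$. For $z=x+iy$, the first term of \eqref{chi} has imaginary part $\int_0^\infty\sin(yu)\,e^{-xu}\nu(-\infty,-u)\diff u$. This is the sine transform of a nonincreasing function, so it is nonnegative. The second term has imaginary part $\int y\,|1-sz|^{-2}\varrho({\rm d}s)\ge0$. Thus $\im(\psi_Z(z)/z)\ge0$ on $Q$.

Regard $\Lambda_Z$ as a function of $z^2$, which ranges over a convex set. Its derivative $(q-\psi_Z(z))/(2z)$ has negative imaginary part. Integrating along segments shows that $\Lambda_Z$ is injective on $Q$. (This is the Noshiro--Warschawski argument.) Next,
\begin{equation}\label{ratio}
\frac{\Lambda_Z(z)}{z^2}=\frac qz-\int_0^1t\,\frac{\psi_Z(tz)}{tz}\diff t
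\end{equation}
has imaginary part at most $-q\im z/|z|^2$. Hence, on $Q$,
\[
|\Lambda_Z(z)|\ge q\im z,\qquad2\arg z-\pi<\arg\Lambda_Z(z)<2\arg z .
\]
Suppose that $\Lambda_Z(z)$ stays in a compact subset of $\HH$. Then $\arg z$ stays away from $0$ and $\im z$ is bounded. Also $z$ stays away from $0$, since $\Lambda_Z(0)=0$. So the restriction of $\Lambda_Z$ to $Q':=\{z\in Q:\im\Lambda_Z(z)>0\}$ is a proper map into $\HH$, and hence a homeomorphism onto a relatively closed set.

The positive imaginary axis is mapped onto the curve $i\gamma_Z$. The image of the rest of $Q'$ is open and relatively closed in the complement of the curve in $\HH$. It is thus a union of components of that complement. A small half-disc $\{|z-i|<\varepsilon,\ \re z>0\}$ is mapped into a single component. This is the right one, because $\Lambda_Z(i+x)=\Lambda_Z(i)+x\gamma_Z'(1)+o(x)$ while the tangent to the curve is $i\gamma_Z'(1)$. By continuity of the inverse, the image contains no point of the left component near $\Lambda_Z(i)$. So $\Lambda_Z(Q')=O_Z^+$.

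(ii) Now $\Lambda_X$ is continuous on $\overline Q$, and $\re\chi(z)\ge\chi(x)$ for $x=\re z$. By \eqref{ratio}, $\re(\Lambda_X(z)/z^2)\le\Lambda_X(x)/x^2$ for $x>0$. With the bound from (i), this gives \eqref{proper}. Since $\Lambda_X(x)\to-\infty$ as $x\to\infty$, the map $\Lambda_X$ is proper on $\overline Q$, and it sends $[0,\infty)$ onto $(-\infty,\lambda]$.

The segment argument in (i) still applies when one point is in $[0,\infty)$ and the other is in the interior of $Q$. So the image of the interior misses $(-\infty,\lambda]$, and by (i) it misses the closure of $O_X^-$. The complement of these two sets is connected. The image of the interior is open in this complement, and it is relatively closed by properness. It is therefore the whole complement. \qed

\begin{thebibliography}{99}

\bibitem{APS} P.~K. Agarwal, J.~M. Phillips and B.~Sadri. Lipschitz unimodal and isotonic regression on paths and trees. arXiv:0912.5182, 2009.

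\bibitem{AIM} K.~Astala, T.~Iwaniec and G.~Martin. \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}. Princeton University Press, 2009.

\bibitem{B} J.~Bertoin. The inviscid Burgers equation with Brownian initial velocity. \emph{Comm. Math. Phys.}, 193:397--406, 1998.

\bibitem{CD} L.~Carraro and J.~Duchon. \'Equation de Burgers avec conditions initiales \`a accroissements ind\'ependants et homog\`enes. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 15:431--458, 1998.

\bibitem{FIM} G.~Fayolle, R.~Iasnogorodski and V.~Malyshev. \emph{Random Walks in the Quarter-Plane}. Springer, 1999.

\bibitem{HPY} D.~Hern\'andez-Hern\'andez, J.~L. P\'erez and K.~Yamazaki. Optimality of refraction strategies for spectrally negative L\'evy processes. \emph{SIAM J. Control Optim.}, 54:1126--1156, 2016. arXiv:1504.03496.

\bibitem{KaL} Z.~Kabluchko and M.~Lifshits. Least energy approximation for processes with stationary increments. arXiv:1506.08369, 2015.

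\bibitem{KL} A.~E. Kyprianou and R.~L. Loeffen. Refracted L\'evy processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 46:24--44, 2010.

\bibitem{LLN} S.~Lalley, G.~Lawler and H.~Narayanan. Geometric interpretation of half-plane capacity. \emph{Electron. Commun. Probab.}, 14:566--571, 2009.

\bibitem{L} G.~F. Lawler. \emph{Conformally Invariant Processes in the Plane}. American Mathematical Society, 2005.

\bibitem{LV} O.~Lehto and K.~I. Virtanen. \emph{Quasiconformal Mappings in the Plane}. Springer, second edition, 1973.

\bibitem{LS} M.~Lifshits and E.~Setterqvist. Energy of taut strings accompanying Wiener process. \emph{Stochastic Process. Appl.}, 125:401--427, 2015.

\bibitem{NPY} K.~Noba, J.~L. P\'erez and K.~Yamazaki. Refraction strategies in stochastic control: optimality for a general L\'evy process model. arXiv:2308.08183, 2023.

\end{thebibliography}

\end{document}
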